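# Minimax rates for density estimators of convolutions in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of the convolution of a density with itself can be root-$n$ consistent, but in dimension $d$ they need exponentially many observations, even for the uniform density. We show that polynomially many suffice for any fixed accuracy, and we determine the degree of the polynomial up to an additive constant. Consider densities on the unit cube whose supremum and coordinatewise variation are below fixed, sufficiently large constants. If $d\to\infty$ and $n=d^{a+o(1)}$ with $a\ge1$ fixed, the minimax $L_1$-risk for the $m$-fold convolution, $m\ge 2$, has the exact order $n^{-1/(2\log_m d)}$, with constants free of $a$. For $m=2$, a polynomial upper bound also holds on $\mathbb R^d$ for densities that are dominated by a fixed multiple of an unknown product density and satisfy variation and moment bounds.

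## 1. Introduction

Suppose we observe independent random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ with common density $f$. We want to estimate the density $g=f^{*m}$ of $X_1+\dots+X_m$ in the $L_1$-norm. For $m=2$ the standard estimator is that of Frees (1994),

$$\hat g_K(x)=\frac{2}{n(n-1)}\sum_{i<j}K(x-X_i-X_j),$$

where the kernel $K$ is a probability density into which we have absorbed the bandwidth. The plug-in estimator of Saavedra and Cao (2000) is within $2/n$ of an estimator of this form.

For $d=1$, Schick and Wefelmeyer (2004, 2007) prove root-$n$ consistency in $L_1$. Their second paper allows jumps: bounded variation and a moment of order above one are enough, and the norm may be weighted. Giné and Mason (2007) and Nickl (2009) obtain related limit theorems. In all this work the dimension is fixed.

The rate $n^{-1/2}$ suggests that convolutions escape the curse of dimensionality, but the limit theorems do not show this. The size of the limiting process is governed by $\int(\operatorname{Var}f(x-X_1))^{1/2}dx$, which is at least $(4/3)^d-1$ for the uniform density $f_0$ on $[0,1]^d$. We ask how many observations are really needed.

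We use the coordinatewise form of bounded variation,

$$\int|f(x+te_i)-f(x)|\,dx\le L|t|,\qquad t\in\mathbb R,\ i=1,\dots,d. \tag{1.1}$$

Fix $B\ge3/2$ and $L\ge5$. Let $\mathcal F_d$ consist of the densities that vanish outside $[0,1]^d$, are bounded by $B$, and satisfy (1.1). Set

$$R_m(n,d)=\inf_{\hat g}\sup_{f\in\mathcal F_d}E\|\hat g-f^{*m}\|_1 .$$

The next result shows that estimation of $f$, and kernel estimation of $f*f$, require exponential sample sizes. For estimation of $f$ under conditions like (1.1), see also De, Long and Servedio (2018).

PROPOSITION 1. *Let $d\to\infty$.*

(1) *If $n=o(2^d)$, then $\liminf R_1(n,d)\ge1/2$.*

(2) *If $f=f_0$ and $\log n=o(d)$, then $E\|\hat g_K-f*f\|_1\to2$ for every sequence of non-random probability densities $K$.*

Our main theorem shows that one convolution nevertheless makes the problem polynomial in $d$.

THEOREM 1. *Fix $m\ge2$ and $a\ge1$. Let $d\to\infty$ and $\log n/\log d\to a$. Then*

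$$\tfrac17\,m^{-a/2}\le\liminf R_m(n,d)\le\limsup R_m(n,d)\le(2m^3B^m)^{1/2}\,m^{-a/2}.$$

*The upper bound is achieved by $\hat f^{*m}$, for a density estimator $\hat f$ that does not depend on $a$, $m$ or $L$.*

The two constants do not involve $a$. In this regime, therefore, the rate $n^{-1/2}$ is replaced by $n^{-1/(2\log_md)}$. Since $R_m$ is non-increasing in $n$, we obtain the following.

COROLLARY 1. *Let $m\ge2$ and $0<\varepsilon<1$, and let $n(\varepsilon,d)$ be the least $n$ with $R_m(n,d)\le\varepsilon$. For all sufficiently large $d$,*

$$d^{\,2\log_m(1/\varepsilon)-C}\le n(\varepsilon,d)\le d^{\,2\log_m(1/\varepsilon)+C},$$

*where $C$ depends only on $m$ and $B$.*

A bound on $f$ that does not grow with $d$ is a real restriction. It says that $f$ arises from independent uniform coordinates by a selection rule that accepts with probability at least $1/B$. The rule may involve all coordinates. If we give up the exact exponent, the coordinates may have arbitrary unknown distributions.

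THEOREM 2. *There is an absolute constant $C$ with the following property. Let $d,B,L\ge1$, $0<\varepsilon\le1/2$ and*

$$n\ge(dL/\varepsilon)^{C\log(B/\varepsilon)}.$$

*Then there is an estimator $\hat g$ with $E\|\hat g-f*f\|_1\le\varepsilon$ for every density $f$ on $\mathbb R^d$ that satisfies (1.1), $\max_i\int|x_i|f(x)\,dx\le L$, and $f(x)\le Bp_1(x_1)\cdots p_d(x_d)$ for some unknown densities $p_1,\dots,p_d$.*

By Corollary 1, the order $\log(1/\varepsilon)$ of this exponent cannot be lowered. Both theorems concern sample size only; we do not claim that the estimators can be computed quickly.

The rate has a simple interpretation. Convolution with $f_0^{*(m-1)}$ shrinks a multilinear interaction of order $k$ by the factor $m^{-k/2}$; compare Dembo, Kagan and Shepp (2001). There are about $d^k$ such interactions, and this leads to the lower bound.

The upper bound cannot be obtained by discarding interactions of high order. For example, take $f=f_0(1+\frac12\cos(2\pi\sum x_i))$. All proper marginals of $f$ are uniform, yet

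$$f*f=(f_0*f_0)\Big(1+\tfrac18\cos\big(2\pi\textstyle\sum x_i\big)\Big)+o(1)\quad\text{in }L_1 .$$

We must account for all such resonances between the factors. To do so, we use that $X_1+X_2$ is unchanged when the summands exchange a binary digit. Convolution therefore factors through the operator that symmetrizes every digit separately.

For two factors this operator is known. It underlies the product test analyzed by Harrow and Montanaro (2013) and Beckey, Jeronimo and Wu (2026), and the swap norm of Bhangale, Khot, Liu and Minzer (2024). The last paper is closest to our method. For bounded functions on a fixed alphabet, it shows that a three-wise correlation of size $\varepsilon$ under a pairwise-connected distribution forces correlation with a product function times a function of degree $\exp(\varepsilon^{-O(1)})$. We need an auxiliary statement of that type and prove it as Lemma 4. Such a statement does not by itself give the exact exponent. For that we prove a sharp comparison between symmetrization and the injective tensor norm, Theorem 3.

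Section 2 constructs the estimators and derives the upper bounds. Section 3 proves the tensor inequalities. Section 4 contains the lower bounds.

## 2. The main result

Let $P=P_1\otimes\dots\otimes P_D$ be a product probability with full support on $\{1,\dots,q\}^D$, where $q\ge2$. Let $H_i$ be the complex space $L_2(P_i)$, and let $H=L_2(P)=H_1\otimes\dots\otimes H_D$, with norm $\|\cdot\|$. Inner products are antilinear in the first argument. A *product vector* has the form $v=v_1\otimes\dots\otimes v_D$. The *injective norm* is

$$\|\xi\|_\otimes=\max\{|\langle v,\xi\rangle|:\ v\text{ a unit product vector}\}.$$

A tuple $\sigma=(\sigma_1,\dots,\sigma_D)$ of permutations of $\{1,\dots,m\}$ acts unitarily on $H^{\otimes m}$ by moving the factor $H_i$ of copy $s$ to copy $\sigma_i(s)$. The average $\Pi_m$ of these operators is an orthogonal projection.

Let $s(\omega)=\sum_is_i(\omega_i)$ with $\mathbb R^d$-valued maps $s_i$, and let $K$ be the uniform density on $[0,b)^d$. For $\xi\in H$ put

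$$f_\xi(x)=\sum_\omega\xi(\omega)P(\omega)K(x-s(\omega)).$$

For a measurable weight $V\ge0$ write $\|h\|_V=\int V|h|$.

LEMMA 1. *Let $\mathbf 1\in H$ be the constant function. For $\xi_1,\dots,\xi_m\in H$,*

$$\|f_{\xi_1}*\dots*f_{\xi_m}\|_V\le\|f_{\mathbf 1}^{*m}\|_{V^2}^{1/2}\,\|\Pi_m(\xi_1\otimes\dots\otimes\xi_m)\|.$$

PROOF. With $\Phi=\xi_1\otimes\dots\otimes\xi_m$, the convolution at $x$ equals

$$\int\Phi(\omega^1,\dots,\omega^m)\,K^{*m}\big(x-s(\omega^1)-\dots-s(\omega^m)\big)\,dP^m .$$

The measure $P^m$ and the argument of $K^{*m}$ are invariant under every $\sigma$. Hence $\Phi$ may be replaced by $\Pi_m\Phi$. Now apply the Cauchy–Schwarz inequality for the probability measure $K^{*m}(x-\sum_ts(\omega^t))\,dx\,dP^m$. □

LEMMA 2. *Let $f$ satisfy (1.1), and let $\bar f$ be its average over the cells of a grid of mesh $b$. Then $\|f-\bar f\|_1\le dLb$.*

PROOF. Let $A_i$ average over the grid intervals in coordinate $i$. Then $\|f-A_if\|_1\le b^{-1}\int_{-b}^bL|t|\,dt=Lb$. The claim follows because the $A_i$ are $L_1$-contractions and $\bar f=A_1\cdots A_df$. □

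Although $H$ has dimension $q^D$, a bounded density can be estimated in the injective norm from about $Dq$ observations.

LEMMA 3. *Let $\Xi$ be the set of probability densities with respect to $P$ that are bounded by $B\ge1$. Let $U_1,\dots,U_n$ be independent with density $\xi\in\Xi$. There is a $\Xi$-valued estimator $\hat\xi$ such that, with an absolute constant $C$,*

$$E\|\hat\xi-\xi\|_\otimes\le CB(h/n)^{1/2},\qquad h=Dq\log(5D).$$

PROOF. The unit sphere of $H_i$ has a $1/(2D)$-net with at most $(5D)^{2q}$ points. The products of net points form a set $\mathcal V$ with $\log|\mathcal V|\le2h$. Replacing one factor at a time gives

$$\|\psi\|_\otimes\le2\max_{v\in\mathcal V}|\langle v,\psi\rangle|,\qquad\psi\in H.$$

With $M=(n/h)^{1/2}$, set

$$\hat c(v)=\frac1n\sum_{j=1}^n\overline{v(U_j)}\,1(|v(U_j)|\le M),\qquad\Delta=\max_{v\in\mathcal V}|\hat c(v)-\langle v,\xi\rangle| .$$

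Since $E|v(U_1)|^2\le B$, the bias of $\hat c(v)$ is at most $B/M$. Bernstein's inequality for the real and imaginary parts yields

$$E\Delta\le B/M+C'\big((Bh/n)^{1/2}+Mh/n\big).$$

Let $\hat\xi$ minimize $\max_{v\in\mathcal V}|\hat c(v)-\langle v,\psi\rangle|$ over $\psi\in\Xi$. Then $\|\hat\xi-\xi\|_\otimes\le4\Delta$. □

The following result links Lemmas 1 and 3. It is proved in Section 3.

THEOREM 3. *Fix integers $m\ge2$ and $k\ge0$. Consider any sequence of spaces $H$ as above, with $D$ and $q$ allowed to vary, and vectors $\xi_1,\dots,\xi_m\in H$ with bounded norms. If $\|\xi_1\|_\otimes=o((Dq)^{-k/2})$, then*

$$\|\Pi_m(\xi_1\otimes\dots\otimes\xi_m)\|\le m^{-(k+1)/2}\,\|\xi_1\|\cdots\|\xi_m\|+o(1). \tag{2.1}$$

For $m=2$ the constant is attained. To see this, let $q\to\infty$ and take $\xi_1=\xi_2$ to be the tensor product of $k+1$ copies of $q^{-1/2}\sum_j\phi_j\otimes\phi_j$, where $\phi_1,\dots,\phi_q$ is an orthonormal basis.

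PROOF OF THE UPPER BOUND IN THEOREM 1. Put $\ell=\lceil\log_2(nd)\rceil$, $b=2^{-\ell}$, $D=d\ell$ and $q=2$, and let $P$ be uniform. Let $U_j$ list the first $\ell$ binary digits of every coordinate of $X_j$. Let $s(\omega)$ be the lower corner of the cell with digits $\omega$. This is an additive function of the digits.

The density $\xi$ of $U_j$ lies in $\Xi$, and $f_\xi=\bar f$. Lemma 2 gives $\|f^{*m}-f_\xi^{*m}\|_1\le mL/n$. Our estimator is $\hat f=f_{\hat\xi}$. We have

$$\hat f^{*m}-f_\xi^{*m}=\sum_{j=0}^{m-1}f_{\hat\xi-\xi}*f_{\hat\xi}^{*j}*f_\xi^{*(m-1-j)}, \tag{2.2}$$

with $\|\xi\|^2\le B$, $\|\hat\xi\|^2\le B$ and $\|\hat\xi-\xi\|^2\le2B$. By Lemma 1 with $V=1$, the $L_1$-norm of (2.2) is always at most $m(2B^m)^{1/2}$. This settles the case $a=1$.

For $a>1$ take $k=\lceil a\rceil-2$, so that $0\le k<a-1\le k+1$. Lemma 3 gives, uniformly in $f$,

$$E\|\hat\xi-\xi\|_\otimes\le d^{(1-a)/2+o(1)}=o((Dq)^{-k/2}).$$

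Thus there is a sequence $\delta_d\to0$ such that $\|\hat\xi-\xi\|_\otimes\le\delta_d(Dq)^{-k/2}$ with probability tending to one, uniformly in $f$. Theorem 3 holds for arbitrary sequences, so its remainder is uniform on these events. There the norm of (2.2) is at most

$$m\cdot m^{-(k+1)/2}(2B^m)^{1/2}+o(1)\le(2m^3B^m)^{1/2}m^{-a/2}+o(1).\qquad\square$$

REMARK 1. Theorem 1 extends to weighted norms. Let $V=V_d\ge1$ satisfy $\int V^2f_0^{*m}\le A^2$ for a constant $A$. Lemma 1 multiplies the bound on (2.2) by $A$. By the Cauchy–Schwarz inequality, the $V$-norm of $f^{*m}-f_\xi^{*m}$ is at most $A(B^mmL/n)^{1/2}$. So the upper bound holds with the extra factor $A$, and the lower bound is unchanged.

REMARK 2. For fixed $d$, the same estimator of $f*f$ has the root-$n$ rate up to logarithms. The function $\omega\mapsto\exp(\mathrm i\,t\cdot s(\omega))$ is a unit product vector, so the Fourier transform of $f_\psi$ is bounded by $\|\psi\|_\otimes$. The Cauchy–Schwarz inequality and Plancherel's theorem give

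$$\|\hat f*\hat f-f_\xi*f_\xi\|_1\le2^{d/2+1}B^{1/2}\|\hat\xi-\xi\|_\otimes,$$

and Lemma 3 applies.

PROOF OF THEOREM 2. Put $\delta=\varepsilon/22$, $b=\delta/(dL)$, $q=2\lceil b^{-2}\rceil$ and $D=d$. Divide $[-qb/2,qb/2)$ into $q$ intervals of length $b$. Let $U_j$ record the interval containing each coordinate of $X_j$, with outlying values assigned to the nearest interval. Let $s(\omega)$ be the lower corner of cell $\omega$.

Write $\pi$ for the law of $U_j$, and put $\tilde f=\sum_\omega\pi(\omega)K(\cdot-s(\omega))$. By Markov's inequality, the probability of an outlying coordinate is at most $\delta$. With Lemma 2 this gives $\|f-\tilde f\|_1\le3\delta$, and so $\|f*f-\tilde f*\tilde f\|_1\le6\delta$.

We have $\pi\le B\,\pi_1\otimes\dots\otimes\pi_d$, where $\pi_i$ is the discretization of $p_i$. Define a probability $P_i$ by taking $P_i(j)$ proportional to $\lfloor dq\,\pi_i(j)\rfloor+1$. Then $\pi_i\le(1+1/d)P_i$. Hence $\pi=\xi P$ with $\xi\le eB$, and $\tilde f=f_\xi$. The measure $P$ belongs to a known set $\mathcal P$ of at most $(dq+1)^{dq}$ product measures with full support.

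Let $n_1=\lfloor n/3\rfloor$. For each member of $\mathcal P$, compute the estimator of Lemma 3 from the first $n_1$ observations, with $eB$ in place of $B$, and form the candidate $f_{\hat\xi}*f_{\hat\xi}$. Put $\theta=1/(5\log(dq))$. For the particular $P$ above, Lemma 1, Corollary 2 of Section 3 and Jensen's inequality give

$$E\|f_{\hat\xi}*f_{\hat\xi}-\tilde f*\tilde f\|_1\le E\|\Pi_2((\hat\xi-\xi)\otimes(\hat\xi+\xi))\|\le8eB\,(E\|\hat\xi-\xi\|_\otimes)^\theta. \tag{2.3}$$

The remaining observations provide $n_1$ independent sums with density $f*f$. Use them to choose among the candidates by the minimum distance rule of Yatracos (1985). For $N$ candidates, the expected $L_1$-error of this rule is at most three times the smallest candidate error plus $C'((\log N)/n_1)^{1/2}$; see Devroye and Lugosi (2001, Chapter 6).

The right side of (2.3) is at most $\delta$ once $E\|\hat\xi-\xi\|_\otimes\le(dq)^{-5\log(8eB/\delta)}$. Also, $dq$ is at most a fixed power of $dL/\varepsilon$. By Lemma 3, a large enough $C$ therefore makes both (2.3) and the selection term at most $\delta$. The risk is then at most $3(6\delta+\delta)+\delta=\varepsilon$. □

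## 3. Symmetrization of tensor products

For a unit product vector $v$, written with unit factors $v_i$, put $N_v=\sum_i(1-v_iv_i^*)$, where the $i$-th term acts on $H_i$. A vector has *degree $j$ around $v$* if it lies in the eigenspace of $N_v$ for the eigenvalue $j$.

We first show that a vector which survives symmetrization has a component of low degree around some $v$. As in Section 2.2 of Bhangale et al. (2024), the factors are treated one at a time.

LEMMA 4. *For unit vectors $\xi,\zeta\in H$,*

$$\|\Pi_2(\xi\otimes\zeta)\|^4\le\max_v\,\langle\xi,(2/3)^{N_v}\xi\rangle .$$

PROOF. Call the right side $M$. Put $\Psi=\Pi_2(\zeta\otimes\xi)$ and $z=\|\Psi\|^2=\|\Pi_2(\xi\otimes\zeta)\|^2$. Let $\lambda_i$ be the uniform measure of total mass $q(q+1)/2$ on the unit sphere of $H_i$, and let $\lambda=\bigotimes_i\lambda_i$. The projection onto the symmetric tensors in $H_i\otimes H_i$ is

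$$S_i=\int u_iu_i^*\otimes u_iu_i^*\,d\lambda_i,$$

and $\Pi_2=\bigotimes_iS_i$. Write $u=u_1\otimes\dots\otimes u_D$ and $R=\int|\langle u,\xi\rangle|^2uu^*\,d\lambda$. Then $\langle\chi,R\zeta\rangle=\langle\chi\otimes\xi,\Psi\rangle$ for all $\chi\in H$. In particular $z=\langle\zeta,R\zeta\rangle$, and

$$z^2\le\|R\zeta\|^2=\int|\langle u,\xi\rangle|^2\,\langle\zeta,u\rangle\,\langle u\otimes\xi,\Psi\rangle\,d\lambda. \tag{3.1}$$

Let $\xi^{(i)}$ be the partial inner product of $\xi$ with $u_1\otimes\dots\otimes u_i$, and let $\xi^{(0)}=\xi$. There is a positive semidefinite operator $\beta_i$ on $H_i$, of trace one and depending only on $u_1,\dots,u_{i-1}$, such that

$$\|\xi^{(i)}\|^2=\langle u_i,\beta_iu_i\rangle\|\xi^{(i-1)}\|^2 .$$

If $\xi^{(i-1)}=0$, take $\beta_i=1/q$. Thus $|\langle u,\xi\rangle|^2=\prod_i\langle u_i,\beta_iu_i\rangle$.

Put $G_i=(3-\beta_i)/2$ and $G=\bigotimes_iG_i$. We claim that

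$$\int|\langle u,\xi\rangle|^2\,\langle\Psi,(uu^*\otimes G)\Psi\rangle\,d\lambda\le z. \tag{3.2}$$

Since $\Psi=\Pi_2\Psi$, the integrand is the quadratic form at $\Psi$ of the tensor product of the positive semidefinite operators $\langle u_i,\beta_iu_i\rangle\,S_i(u_iu_i^*\otimes G_i)S_i$. The integral of the $i$-th of these over $u_i$ is

$$\tfrac14S_i\big((1+\beta_i)\otimes(3-\beta_i)\big)S_i .$$

On the symmetrized product of two eigenvectors of $\beta_i$, with eigenvalues $x,y\in[0,1]$, this operator has the eigenvalue

$$\frac{(1+x)(3-y)+(1+y)(3-x)}8=1-\frac{(1-x)(1-y)}4\le1 .$$

So it is bounded by the identity. Integrating in the order $u_D,\dots,u_1$ proves (3.2).

Next, $G_i^{-1}\le(2+\beta_i)/3$. The latter operator is a convex combination of operators $(2+v_iv_i^*)/3$, and $\bigotimes_i(2+v_iv_i^*)/3=(2/3)^{N_v}$. Hence $\langle\xi,G^{-1}\xi\rangle\le M$, which implies

$$|\langle u\otimes\xi,\Psi\rangle|^2\le M\langle\Psi,(uu^*\otimes G)\Psi\rangle .$$

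Apply the Cauchy–Schwarz inequality to (3.1), using (3.2) and $\int|\langle u,\xi\rangle|^2|\langle u,\zeta\rangle|^2d\lambda=z$. This gives $z^2\le M^{1/2}z$. □

COROLLARY 2. *With $\theta=1/(5\log(Dq))$, all $\xi,\zeta\in H$ satisfy*

$$\|\Pi_2(\xi\otimes\zeta)\|\le2\,\|\xi\|_\otimes^\theta\,\|\xi\|^{1-\theta}\,\|\zeta\|.$$

PROOF. Take unit vectors and $r=\log(Dq)/\log(3/2)\ge1$. The operator $N_v$ has an orthonormal eigenbasis of product vectors. Therefore Jensen's inequality gives

$$\langle\xi,(2/3)^{N_v}\xi\rangle^r\le\langle\xi,(Dq)^{-N_v}\xi\rangle\le\Big(1+\frac{q-1}{Dq}\Big)^D\|\xi\|_\otimes^2\le e\|\xi\|_\otimes^2 .$$

Now use Lemma 4 and $1/(2r)\ge\theta$. □

Degree is not the right measure for Theorem 3, because a product of many linear forms has high degree but few parameters. We replace it by a quantity, the excess, that controls both the injective norm and the effect of symmetrization.

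Fix a free ultrafilter on the index set of the sequence in Theorem 3. In the rest of this section all limits are taken along it. Since the ultrafilter is arbitrary, it suffices to prove (2.1) in this limit. Bounded sequences of vectors, modulo null sequences and with the limit inner product, form a Hilbert space $[H]$, the ultraproduct. We use the same notation for other sequences of Hilbert spaces. The decomposition below is similar in spirit to the use of ultraproducts by Elek and Szegedy (2012).

For a vector $x$ in a tensor product and a set $A$ of its factors, let $\|x\|_A$ be the largest singular value of $x$, viewed as a matrix between the factors in $A$ and the others. This norm is at most $\|x\|$ and is multiplicative under tensor products.

Let $v$ be a sequence of unit product vectors, and put $T=\bigoplus_iv_i^\perp$. Then $\dim T\le Dq$. For fixed $j$, define a linear map $\iota:T^{\otimes j}\to H$ as follows. Let $y_l\in v_{i_l}^\perp$ for $l=1,\dots,j$. If the indices $i_l$ are distinct, $\iota(y_1\otimes\dots\otimes y_j)$ is $v$ with each $v_{i_l}$ replaced by $y_l$. Otherwise it is zero.

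The map $\iota$ is invariant under permutations of the $j$ factors and has norm at most $(j!)^{1/2}$. Every vector of degree $j$ around $v$ has a preimage of the same norm.

DEFINITION 1. A bounded sequence $x\in T^{\otimes j}$, $j\ge1$, is *prime* if $\|x\|_A\to0$ for every nonempty proper subset $A$ of the $j$ factors. A *monomial* is a sequence

$$\mu=\iota(x_1\otimes\dots\otimes x_r)$$

with $x_l\in T^{\otimes j_l}$ prime. Its *excess* is $\kappa=\sum_l(j_l-1)$. The case $r=0$, $\mu=v$ is included. Each monomial is taken together with a fixed representation of this form, and different monomials may use different $v$.

Let $\mathcal M$ be the closed linear span of all monomials in $[H]$.

LEMMA 5. *If $\xi\in[H]$ is orthogonal to $\mathcal M$, then $\|\Pi_m(\xi\otimes\xi_2\otimes\dots\otimes\xi_m)\|\to0$ for all bounded sequences $\xi_2,\dots,\xi_m$.*

PROOF. Suppose an element of $[T^{\otimes j}]$ is orthogonal to all sequences $y\otimes y'$ that split across a nontrivial partition of the factors. Testing it against its own leading singular vectors shows that it is prime. By induction on $j$, tensor products of primes, with their factors in arbitrary positions, therefore span a dense subspace of $[T^{\otimes j}]$. Hence $\mathcal M$ contains every bounded sequence of fixed degree around any sequence $v$.

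Choose $v$ to maximize $\langle\xi,(2/3)^{N_v}\xi\rangle$ at each index. For every fixed $j$, the degree $j$ component of $\xi$ belongs to $\mathcal M$. It is thus orthogonal to $\xi$ in the limit, so its norm tends to zero. It follows that $\langle\xi,(2/3)^{N_v}\xi\rangle\to0$. Lemma 4 gives $\|\Pi_2(\xi\otimes\xi_2)\|\to0$. Finally, $\Pi_m=\Pi_m(\Pi_2\otimes1)$. □

LEMMA 6. *If $\|\xi\|_\otimes=o((Dq)^{-k/2})$, then $\langle\mu,\xi\rangle\to0$ for every monomial $\mu$ of excess at most $k$.*

PROOF. Let $y_1,\dots,y_j$ be unit vectors in $T$, with components $y_{li}\in v_i^\perp$. Then $\iota(y_1\otimes\dots\otimes y_j)$ is the coefficient of $t_1\cdots t_j$ in the product vector

$$\bigotimes_i\Big(v_i+\sum_lt_ly_{li}\Big).$$

For $|t_1|=\dots=|t_j|=1$, the squared norm of this vector is at most $\exp(\|\sum_lt_ly_l\|^2)\le e^{j^2}$. By Cauchy's formula,

$$|\langle\iota(y_1\otimes\dots\otimes y_j),\xi\rangle|\le e^{j^2/2}\|\xi\|_\otimes .$$

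Expand all but one factor of $x_l\in T^{\otimes j_l}$ in an orthonormal basis. This writes $x_l$ as a sum of elementary tensors whose norms add up to at most $(Dq)^{(j_l-1)/2}\|x_l\|$. Consequently $|\langle\mu,\xi\rangle|=O((Dq)^{\kappa/2}\|\xi\|_\otimes)$ if $\mu$ has excess $\kappa$. □

Let $c:\{1,\dots,D\}\to\{1,\dots,m\}$ be a coloring, and let $p_t$ be the projection of $T$ onto $\bigoplus_{c(i)=t}v_i^\perp$. For a monomial $\mu$ put

$$\mu^c=\iota\Big(\bigotimes_{l=1}^r\ \sum_{t=1}^mp_t^{\otimes j_l}x_l\Big).$$

This is the part of $\mu$ in which every prime has a single color. Write $E_c$ for the average over all colorings.

LEMMA 7. *Let $\mu$ and $\mu'$ be monomials with excesses $\kappa$ and $\kappa'$.*

(1) *The difference $\mu-\mu^c$ is a sum of a bounded number of vectors $\chi$ for which $\min_t\|\chi\|_{c^{-1}(t)}\to0$, uniformly in $c$.*

(2) *We have $\lim E_c\langle\mu^c,\mu'^c\rangle=m^{-\kappa}\lim\langle\mu,\mu'\rangle$. If $\kappa\ne\kappa'$, then $\mu$ and $\mu'$ are orthogonal in $[H]$.*

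PROOF. Put $x=x_1\otimes\dots\otimes x_r\in T^{\otimes j}$. Then $\mu=\sum_\tau\mu_\tau$, where $\tau$ runs through the maps $\{1,\dots,j\}\to\{1,\dots,m\}$ and

$$\mu_\tau=\iota\big((p_{\tau(1)}\otimes\dots\otimes p_{\tau(j)})x\big).$$

The map $x\mapsto\mu_\tau$ has norm at most $(j!)^{1/2}$. It is a tensor product over the colors $t$ of maps from the factors in $\tau^{-1}(t)$ to $\bigotimes_{c(i)=t}H_i$. Hence

$$\|\mu_\tau\|_{c^{-1}(t)}\le(j!)^{1/2}\|x\|_{\tau^{-1}(t)}.$$

If $\tau$ is not constant on the factors of some prime, then some $\tau^{-1}(t)$ splits that prime. The right side then tends to zero by multiplicativity. The remaining terms add up to $\mu^c$. This proves (1). It also shows that $\mu^c$ is a sum of $m^r$ bounded vectors, each of which is a tensor product across the color classes.

Applying the last observation to $\mu$ and part (1) to $\mu'$ gives $\langle\mu^c,\mu'-\mu'^c\rangle\to0$, uniformly in $c$.

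The map $\iota$ retains only tuples of distinct indices, and the colors of distinct indices are independent. The $l$-th prime has a single color with probability $m^{1-j_l}$. Therefore $E_c\mu^c=m^{-\kappa}\mu$. This proves the identity in (2). By symmetry it also holds with $\kappa'$ in place of $\kappa$, and the orthogonality follows. □

PROOF OF THEOREM 3. By Lemma 5 we may replace $\xi_1$ by its projection onto $\mathcal M$. By Lemmas 6 and 7, this projection lies in the closed span of the monomials of excess at least $k+1$. By continuity, it suffices to prove (2.1) with $\xi_1$ replaced by a finite linear combination $\psi$ of such monomials.

Define $\psi^c$ term by term, and let $\psi_\kappa$ collect the terms of excess $\kappa$. Lemma 7(2) gives

$$\lim E_c\|\psi^c\|^2=\sum_{\kappa>k}m^{-\kappa}\lim\|\psi_\kappa\|^2\le m^{-(k+1)}\lim\|\psi\|^2. \tag{3.3}$$

For all $\chi_s,\chi_s'\in H$, every $\sigma$ and every $t$, we have

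$$\Big|\Big\langle\bigotimes_s\chi_s',\ \sigma\bigotimes_s\chi_s\Big\rangle\Big|\le\prod_s\|\chi_s'\|\ \prod_s\|\chi_s\|_{\{i:\,\sigma_i(s)=t\}}. \tag{3.4}$$

Indeed, the vector on the left of the inner product splits between copy $t$ and the other copies. Across this partition, the largest singular value of the vector on the right is the second product.

Let $\Phi=\xi_2\otimes\dots\otimes\xi_m$. Then

$$\|\Pi_m(\psi\otimes\Phi)\|^2=E_\sigma\langle\psi\otimes\Phi,\sigma(\psi\otimes\Phi)\rangle .$$

Put $c(i)=\sigma_i(1)$ and $c'(i)=\sigma_i^{-1}(1)$. By (3.4) and Lemma 7(1), replacing the second $\psi$ by $\psi^c$ changes the inner product by $o(1)$, uniformly in $\sigma$. The same argument with $\sigma^{-1}$ lets us replace the first $\psi$ by $\psi^{c'}$. Both colorings are uniformly distributed. Thus

$$\|\Pi_m(\psi\otimes\Phi)\|^2\le\|\Phi\|^2E_\sigma\big[\|\psi^{c'}\|\,\|\psi^c\|\big]+o(1)\le\|\Phi\|^2E_c\|\psi^c\|^2+o(1).$$

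Together with (3.3) this gives (2.1). □

## 4. Lower bounds

PROOF OF THE LOWER BOUND IN THEOREM 1. Let $k$ be the smallest odd integer greater than $a$, so that $3\le k\le a+2$. Put $N=\binom dk$ and $\rho=m^{-k/2}$. Then $n=o(N)$ and $m\rho\ge m^{-a/2}$.

Let $\gamma=(\gamma_A)$ be a standard normal vector indexed by the $k$-element subsets of $\{1,\dots,d\}$. Define

$$Q_\gamma(y)=N^{-1/2}\sum_A\gamma_A\prod_{i\in A}y_i,\qquad f_\gamma(x)=f_0(x)\Big(1+\tfrac12\sin Q_\gamma(\tilde x)\Big),$$

where $\tilde x_i=\sqrt{12}\,(x_i-1/2)$. Since $Q_\gamma$ is odd, $f_\gamma$ is a density. It is bounded by $3/2$.

The functions $\prod_{i\in A}\tilde x_i$ are orthonormal on the cube. In each coordinate direction, the boundary therefore contributes at most $3$ to the variation of $f_\gamma$, and the interior at most $\sqrt3\,|\gamma|N^{-1/2}$. As $3+\sqrt3<5$, we have $f_\gamma\in\mathcal F_d$ with probability tending to one. Orthonormality also shows that $g_\gamma=f_\gamma^{*m}$ satisfies

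$$\|g_\gamma-g_{\gamma'}\|_1\le\tfrac m2N^{-1/2}|\gamma-\gamma'|. \tag{4.1}$$

Let $Y_1,\dots,Y_m$ be uniform on the cube, independent of each other and of $\gamma$. Put $W_t=Q_\gamma(\tilde Y_t)$ and $Z=Q_\gamma(m^{-1/2}\sum_t\tilde Y_t)$. For fixed $\gamma$, the variable $\sin Z$ is a function of $\sum_tY_t$ and is bounded by one. Hence

$$E\|g_\gamma-g_{-\gamma}\|_1\ge E\Big[\sin Z\,\Big\{\prod_t(1+\tfrac12\sin W_t)-\prod_t(1-\tfrac12\sin W_t)\Big\}\Big]. \tag{4.2}$$

Given the $Y_t$, the vector $(W_1,\dots,W_m,Z)$ is centered normal. Its covariances are U-statistics of order $k$ in the $d$ independent coordinates. By the law of large numbers for U-statistics, the vector converges in distribution to a centered normal vector with unit variances, independent $W_t$, and $\operatorname{Cov}(W_t,Z)=\rho$.

In the limit, $Z-\rho\sum_tW_t$ is independent of the $W_t$, and $E[e^{\mathrm i\rho W_t}\sin W_t]=\mathrm i\,e^{-(1+\rho^2)/2}\sinh\rho$. Therefore

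$$E\Big[e^{\mathrm iZ}\prod_t(1\pm\tfrac12\sin W_t)\Big]\to e^{-1/2}(1\pm\mathrm iy)^m,\qquad y=\tfrac12e^{-1/2}\sinh\rho .$$

Since $k\ge3$, we have $my\le1/4$, so that $\operatorname{Im}(1+\mathrm iy)^m\ge my-(my)^3/6\ge0.9\,my$. The symmetry of $\gamma$, the triangle inequality and (4.2) now give

$$\inf_{h\in L_1}E\|g_\gamma-h\|_1\ge\tfrac12E\|g_\gamma-g_{-\gamma}\|_1\ge\frac{0.45}{e}\,m\rho-o(1).$$

Note that $0.45/e>1/7$. By (4.1) and Gaussian concentration for Lipschitz functions, there is a $c>0$, free of $d$, such that for large $d$

$$\sup_{h\in L_1}\Pr(\|g_\gamma-h\|_1\le m\rho/7)\le e^{-cN}. \tag{4.3}$$

Now draw the sample from $f_\gamma$. The Kullback–Leibler divergence of $f_\gamma$ from $f_0$ is at most $\int(f_\gamma-f_0)^2\le1/4$. Thus the mutual information between $\gamma$ and the sample is at most $n/4$.

Take any estimator $\hat g$, and let $p$ be the probability of the event $\|\hat g-g_\gamma\|_1\le m\rho/7$. If $\gamma$ and the sample were independent, this event would have probability at most $e^{-cN}$, by (4.3). As in the proof of Fano's lemma, the data processing inequality gives $pcN-\log2\le n/4$. Hence $p\to0$, uniformly over estimators. Since $\Pr(f_\gamma\in\mathcal F_d)\to1$, we conclude that

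$$\liminf R_m(n,d)\ge m\rho/7\ge m^{-a/2}/7.\qquad\square$$

PROOF OF PROPOSITION 1. For (1), halve the cube in every direction and group the $2^d$ subcubes into pairs. On each pair let $f$ take the values $1/2$ and $3/2$, in an order chosen by an independent fair coin. These densities lie in $\mathcal F_d$. For a pair that contains no observation, both orders remain equally likely given the data. The Bayes risk is therefore at least $(1-2n/2^d)/2$.

For (2), put $g=f_0*f_0$ and $x_0=(1,\dots,1)$. Let $A$ be the union of the balls of radius $\sqrt d/5$ around the points $X_i+X_j$. Each ball has volume at most $(\sqrt{2\pi e}/5)^d\le(5/6)^d$, and $g\le1$. Hence $\int_Ag\le n^2(5/6)^d\to0$.

Let $\Gamma=\{x:|x-x_0|^2\le d/6+d/50\}$. For $t\in\mathbb R^d$, the variable $|X_1+X_2+t-x_0|^2$ has mean $d/6+|t|^2$ and variance at most $d+|t|^2$. Chebyshev's inequality gives $\int_\Gamma g\to1$ and

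$$E\int_{\Gamma\setminus A}\hat g_K\le\sup_{|t|^2>d/25}\Pr(X_1+X_2+t\in\Gamma)=O(1/d).$$

Thus the mass of $\Gamma\setminus A$ tends to one under $g$, and its expected mass under $\hat g_K$ tends to zero. □
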